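# On the parallel-in-time complexity of linear-quadratic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** ParaDiag methods solve optimal-control problems through rounds of independent stationary solves. We determine how many rounds are needed for time-invariant linear-quadratic tracking problems that are stabilizable and detectable. The dynamics may be non-normal, hyperbolic or unstable, and control and observation may be partial. The answer is governed by the stability margin $b\in(0,1]$ known from robust control. We first show that, in the long-horizon limit, $b$ is the smallest modulus of a preconditioned eigenvalue of the existing method. We then construct an algorithm that, given a lower bound $\beta\le b$, reaches relative accuracy $\varepsilon$ in $O(\beta^{-1}\log(1/\varepsilon))$ rounds for every horizon, using one exact stationary solve per time step and round. This count is optimal in the worst case among linear-span methods built on such solves, even with arbitrary complex shifts and unlimited parallelism. For implicit Euler and the midpoint rule, we bound the margin independently of the time step. The bound is also independent of the regularization parameter for dissipative equations with collocated control and observation, and for sectorial equations with fully distributed control or observation.

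## 1. Introduction

This paper concerns discrete tracking problems

$$
\min_{x_1,\dots,x_L}\ \sum_{l=1}^L\|Cx_l-d_l\|^2\quad\text{such that}\quad Ex_1=f_0,\qquad Ex_l=Fx_{l-1}\quad(2\le l\le L),\tag{1.1}
$$

with $E,F\in\mathbb C^{n'\times n}$ and Euclidean norms. The vector $x_l$ collects the state and the control at time level $l$. The motivating example is the semi-discrete problem

$$
\min_{y,u}\int_0^T\bigl(\|Hy-y_{\rm d}\|^2+\gamma\|u\|^2\bigr)\,dt\quad\text{such that}\quad y'+Ky=Bu,\quad y(0)=y_{\rm init},\tag{1.2}
$$

with $\gamma>0$. Implicit Euler with step $\tau$ turns it into (1.1), with $x_l=(y_l,u_l)$, $E=[I+\tau K,\,-\tau B]$, $F=[I,\,0]$ and $C=\sqrt\tau\operatorname{diag}(H,\sqrt\gamma I)$. Our standing assumption is stabilizability and detectability:

$$
E-zF\ \text{ has full row rank and }\ \begin{bmatrix}E-zF\\ C\end{bmatrix}\ \text{ has full column rank, for all } |z|\le1.\tag{A}
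$$

Parallel-in-time methods of the ParaDiag family reduce (1.1) to stationary control problems with complex shifts, whose matrices are

$$
M(z,z')=\begin{bmatrix}C^*C&E^*-z'F^*\\ E-zF&0\end{bmatrix}.\tag{1.3}
$$

By (A), $M(z,\bar z)$ is invertible for $|z|\le1$. We call a batch of independent stationary solves a *round*, and measure sequential cost by the number of rounds. All solves and all arithmetic are exact.

For initial-value problems, ParaDiag uses alpha-circulant matrices, and a small $\alpha$ makes the convergence factor as small as desired [6]. For optimal control, Wu and Zhou [24] introduced a circulant preconditioner. Bouillon, Samaey and Meerbergen [3] generalized it to alpha-circulants and found that diagonalization forces $|\alpha|=1$. For $B=H=I$, self-adjoint positive definite $K$ and $\alpha=-1$, they confined the preconditioned eigenvalues to a half-disk. Their evidence for non-self-adjoint $K$ is numerical.

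Related preconditioners cover other time discretizations [4] and the wave equation [23]. For Stokes and Oseen control, [10] bounds the number of outlying eigenvalues. Parameter-robust bounds are available for particular parabolic problems, through matching Schur complements [15, 22], rotated block-diagonal preconditioners [5, 11] and strong variational formulations [17]. Weak scalability of a Schwarz method for heat control is proved in [16]. For general dynamics, there are horizon-independent preconditioners [18] and parallel direct solvers [21], but these work with dense Riccati-type matrices.

We show that a single number, the stability margin $b$, governs the number of rounds for the whole class (1.1). Our main result, Corollary 4.3, concerns the linear-span methods of Definition 4.1. For $\beta\le1/2$ and $\varepsilon\le1/4$, the number of rounds that is necessary and sufficient to solve all problems with $b\ge\beta$ to relative accuracy $\varepsilon$ is

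$$
\Theta\bigl(\beta^{-1}\log(1/\varepsilon)\bigr).
$$

Section 2 defines the margin and uses it to find the long-horizon eigenvalues of the preconditioner of [3]. Section 3 removes the restriction $|\alpha|=1$ and proves the upper bound. Section 4 gives the lower bound. Section 5 estimates the margin for discretizations of (1.2), and Section 6 concludes. The proofs are in the appendices.

The closest work to Section 3 is the recent paper of Garai [7]. It analyzes a continuous iteration with alpha-periodic conditions on both state and adjoint, and obtains the factor $|\alpha|/(1-|\alpha|)$ for distributed heat control when each alpha-periodic problem is solved exactly. Our outer iteration uses the same conditions. We add an analysis for all systems satisfying (A), and a way to solve the alpha-periodic problems in parallel.

## 2. ParaDiag and the stability margin

### 2.1. Existing method

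Let $Z_\alpha$ be the $L\times L$ matrix with ones on the subdiagonal and $\alpha$ in the top right corner. Set

$$
\mathcal E_\alpha=I\otimes E-Z_\alpha\otimes F,\qquad \mathcal C=I\otimes C,\qquad P(\alpha)=\begin{bmatrix}\mathcal C^*\mathcal C&\mathcal E_\alpha^*\\ \mathcal E_\alpha&0\end{bmatrix}.
$$

The matrix $P(\alpha)$ is invertible for $|\alpha|\le1$ (Lemma E.1). The solution $x^\star$ of (1.1) and its multiplier satisfy

$$
P(0)\begin{bmatrix}x^\star\\ \lambda^\star\end{bmatrix}=\begin{bmatrix}\mathcal C^*d\\ e_1\otimes f_0\end{bmatrix},\tag{2.1}
$$

where $e_l$ is the $l$th unit vector of $\mathbb C^L$. Up to elimination of the control and a rescaling, the tracking method of [3] preconditions (2.1) with $P(\alpha)$. When $|\alpha|=1$, the matrix $Z_\alpha$ is unitary and $P(\alpha)^{-1}$ costs one round.

### 2.2. The stability margin

A *future from $f$* is a square-summable sequence $(x_l)_{l\ge1}$ with $Ex_1=f$ and $Ex_l=Fx_{l-1}$ for $l\ge2$. A *past* is a square-summable sequence $(x_l)_{l\le0}$ with $Ex_l=Fx_{l-1}$ for all $l\le0$. For any sequence we write $\|\mathcal Cx\|^2=\sum_l\|Cx_l\|^2$. Define the seminorm

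$$
|f|_+=\min\{\|\mathcal Cx\|: x\text{ is a future from }f\}.
$$

Let $\mu$ be the smallest constant such that

$$
|Fx_0|_+\le\mu\,\|\mathcal Cx\|\quad\text{for every past }x.\tag{2.2}
$$

The *stability margin* is

$$
b=(1+\mu^2)^{-1/2}.
$$

In words, returning the system to rest costs at most $\mu^2$ times the cost incurred in moving it away from rest. The margin does not depend on $L$.

We also need the *adjoint triple*

$$
\tilde E=[E^*,\,-C^*],\qquad \tilde F=[F^*,\,0],\qquad \tilde C=[0,\,I].
$$

It acts on pairs $(\lambda,v)$ and describes the recursion $E^*\lambda_l-C^*v_l=F^*\lambda_{l+1}$ in reversed time. It satisfies (A), with the roles of the two rank conditions exchanged. We denote its seminorm by $|g|_-$.

**Lemma 2.1.** *Under (A), the following hold.*

*(a) The minima above exist, and $|f|_+^2=f^*Xf$ and $|g|_-^2=g^*Yg$ for positive semidefinite matrices $X$ and $Y$.*

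*(b) We have $\mu=\|X^{1/2}FY^{1/2}\|$. In particular, $b>0$.*

*(c) The adjoint triple has the same margin.*

The proof is in Appendix E. Part (b) identifies $b$ as the discrete form of the optimal robust stability margin of Glover and McFarlane [8]. The non-zero singular values $\mu_1\ge\dots\ge\mu_J$ of $X^{1/2}FY^{1/2}$ correspond to the characteristic values of Jonckheere and Silverman [12].

### 2.3. Analytic eigenvalue limits

**Theorem 2.2.** *Let $(E,F,C)$ satisfy (A) and fix $|\alpha|\le1$. At most $n+n'$ eigenvalues of $P(\alpha)^{-1}P(0)$ differ from one. As $L\to\infty$, there are $2J$ eigenvalues that converge to*

$$
\theta_{j,\pm}=\frac1{1\pm\mathrm i|\alpha|\mu_j},\qquad j=1,\dots,J,\tag{2.3}
$$

*and all others converge to one.*

The proof is in Appendix A.

### 2.4. Interpreting the limits

For $|\alpha|=1$, the limits (2.3) lie on the circle $|\theta-\frac12|=\frac12$. Their smallest modulus is $b$ and their smallest real part is $b^2$. They therefore lie in the half-disk $\{|\theta-\frac12|\le\frac12,\ \operatorname{Re}\theta\ge\frac12\}$ of [3] exactly when $b\ge1/\sqrt2$.

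If the margin is small, every $\alpha$ on the unit circle produces eigenvalues near the origin. Formula (2.3) also shows the remedy, which is to take $|\alpha|$ of the order of $b$.

## 3. ParaDiag with a small alpha

### 3.1. Discounted periodic problems

Let $0<\alpha<1$. We work with two least-squares problems whose optimality matrix is $P(\alpha)$:

$$
\min_{\Delta x}\|\mathcal C\Delta x-r\|\quad\text{such that}\quad\mathcal E_\alpha\Delta x=e_1\otimes f,\tag{3.1}
$$

$$
\min_{\Delta\lambda,\Delta v}\|\Delta v-r\|\quad\text{such that}\quad\mathcal E_\alpha^*\Delta\lambda-\mathcal C^*\Delta v=e_L\otimes g.\tag{3.2}
$$

After time reversal, (3.2) is (3.1) for the adjoint triple.

The Fourier transform does not decouple (3.1), but it does decouple a discounted version. Let $\Gamma$ multiply time level $l$ by $\alpha^{(l-1)/L}$, and consider

$$
\min_{\Delta x}\|\Gamma(\mathcal C\Delta x-r)\|\quad\text{such that}\quad\mathcal E_\alpha\Delta x=e_1\otimes f.\tag{3.3}
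$$

Exponential weights amount to a shift of the dynamics [2]. Here this takes the form $\Gamma Z_\alpha\Gamma^{-1}=\alpha^{1/L}Z_1$. Write hats for multiplication by $\Gamma$ followed by the unitary Fourier transform, and let $z_j=\alpha^{1/L}\mathrm e^{2\pi\mathrm ij/L}$. Then (3.3) splits into the $L$ problems

$$
\min\|C\hat x_j-\hat r_j\|\quad\text{such that}\quad(E-z_jF)\hat x_j=\hat f_j.
$$

Each is one solve with $M(z_j,\bar z_j)$.

For the adjoint triple, the corresponding problem is to minimize $\|\hat v_j-\hat r_j\|$ subject to $(E^*-z_jF^*)\hat\lambda_j-C^*\hat v_j=\hat g_j$. Its solution is given by

$$
M(\bar z_j,z_j)\begin{bmatrix}\hat x_j\\ \hat\lambda_j\end{bmatrix}=\begin{bmatrix}C^*\hat r_j+\hat g_j\\0\end{bmatrix},\qquad \hat v_j=\hat r_j-C\hat x_j.
$$

The set $\{z_j\}$ is closed under conjugation, so both cases use the same $L$ matrices.

We approximate (3.1) by conjugate gradients (CG) within the feasible set, as in [9]. The starting point is the solution of (3.3). The preconditioned residual at an iterate $\Delta x$ is the solution of (3.3) with $f$ replaced by $0$ and $r$ replaced by $\Gamma^{-2}(r-\mathcal C\Delta x)$. Thus $k$ steps cost $k+1$ rounds.

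**Lemma 3.1.** *Let $\Delta x^\star$ solve (3.1). After $k$ steps, the iterate $\Delta x$ is feasible and*

$$
\|\mathcal C(\Delta x-\Delta x^\star)\|\le\frac{\|\mathcal C\Delta x^\star-r\|}{(2k+1)\alpha}.
$$

The second ingredient bounds the error caused by the periodic coupling. This is where the margin enters.

**Lemma 3.2.** *Let $0\le\alpha<b$.*

*(a) Some solution of $\mathcal E_\alpha x=e_1\otimes f$ satisfies $\|\mathcal Cx\|\le(1-\alpha^2)^{-1/2}|f|_+$.*

*(b) Every solution of $\mathcal E_\alpha x=e_1\otimes f$ satisfies*

$$
|\alpha Fx_L|_+\le\frac{\alpha}{b-\alpha}\bigl(|f|_++\|\mathcal Cx\|\bigr).
$$

Both lemmas are proved in Appendix E. By Lemma 2.1(c), they apply to (3.2) with the same constants.

### 3.2. A new algorithm

**Algorithm 1** (ParaDiag for the general tracking problem (1.1)).

*Input:* the data of (1.1) and a number $0<\beta\le b$.

1. Set $\alpha=\beta/10$ and $k=\lceil5/\alpha\rceil$. Initialize $x=0$, $r=d$, $f=f_0$ and $g=0$.
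2. Approximate (3.1) by $k$ CG steps. Update
$$x\leftarrow x+\Delta x,\qquad r\leftarrow r-\mathcal C\Delta x,\qquad f\leftarrow-\alpha F\Delta x_L.$$
3. Approximate (3.2) by $k$ CG steps. Update
$$r\leftarrow r-\Delta v,\qquad g\leftarrow-\alpha F^*\Delta\lambda_1.$$
4. Return to step 2.

Steps 2 and 3 form one *sweep*. The matrices $X$ and $Y$ are never computed.

**Theorem 3.3.** *Assume (A), and let $L\ge1$ and $0<\beta\le b$. Each sweep of Algorithm 1 takes at most $104/\beta$ rounds of $L$ solves. After $j$ sweeps, $x$ satisfies $Ex_l=Fx_{l-1}$ for $2\le l\le L$, and*

$$
\max\bigl\{\|\mathcal C(x-x^\star)\|,\ |Ex_1-f_0|_+\bigr\}\le1.01\cdot0.7^{\,j}\,\bigl(\|d\|+|f_0|_+\bigr).\tag{3.4}
$$

The proof is in Appendix B. We have not optimized the constants.

The error in (3.4) is measured in the norm of the objective, and $|f_0|_+^2$ is the optimal infinite-horizon cost of the initial state. No eigenvector condition number appears, and neither does the growth rate of the uncontrolled dynamics.

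## 4. A matching lower bound

### 4.1. The class of methods

**Definition 4.1.** A *linear-span method* manipulates vectors belonging to a single time level, starting from $f_0,d_1,\dots,d_L$. The following operations are free:

- linear combinations, with scalars that may depend on the problem in any way;
- splitting a vector into its state, control and multiplier parts, and stacking such parts;
- products with $C$, $C^*$, $F$ and $F^*$.

In one *round*, the method applies any finite number of the following operations to vectors it already has:

- solves with invertible matrices $M(z,z')$, for any $z,z'\in\mathbb C$;
- solves with the state block of $E-zF$, or with its adjoint, when this block is invertible;
- products with $E$ and $E^*$.

Fourier transforms, time-dependent scalings and Krylov acceleration are free in this model. It contains Algorithm 1 and the preconditioned iteration of Section 2.1. It also contains the interpolation in $\alpha$ of [13], which [3] proposes to carry over to optimal control. An initial-value problem can be solved to any accuracy in one round, by taking $\alpha$ small.

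### 4.2. The number of rounds

**Theorem 4.2.** *Let $0<\beta\le1/2$, $L\ge\beta^{-2}$ and $R\in\mathbb N$. There is a problem (1.1) satisfying (A), with margin $b\ge\beta$, $f_0=0$ and $\|d\|=1$, on which the result $x$ of any linear-span method with $R$ rounds satisfies*

$$
\|\mathcal C(x-x^\star)\|\ge\tfrac12\,\mathrm e^{-4\beta R}.
$$

The proof is in Appendix C. The difficulty is that parallel shifted solves normally allow rational approximation, which can be arbitrarily accurate after one round. We construct a family of systems, depending on an angle $\phi$, for which $\det M(z,z')$ is independent of $\phi$ for all shifts. Stationary solves then produce only trigonometric polynomials in $\phi$. The finite-horizon solution, in contrast, has poles at distance $O(\beta)$ from the real $\phi$-axis.

**Corollary 4.3.** *Let $0<\beta\le1/2$ and $0<\varepsilon\le1/4$. Let $R(\beta,\varepsilon)$ be the least number of rounds in which a linear-span method achieves*

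$$\|\mathcal C(x-x^\star)\|\le\varepsilon(\|d\|+|f_0|_+)$$

*on all problems (1.1), of any size and horizon, that satisfy (A) and $b\ge\beta$. Then*

$$
\frac1{4\beta}\log\frac1{2\varepsilon}\ \le\ R(\beta,\varepsilon)\ \le\ \frac{104}\beta\Bigl\lceil3\log\frac2\varepsilon\Bigr\rceil.
$$

*Proof.* Combine Theorems 3.3 and 4.2, using $0.7^3<\mathrm e^{-1}$. ∎

In particular, interpolation in $\alpha$ cannot give a direct solver for the whole class. Using more than $L$ solves per round improves the worst-case count by at most a constant factor.

The hard instances are networks of delays. The theorem does not exclude faster methods for subclasses such as self-adjoint parabolic problems. Nor does it cover solves that couple several time levels or that alter $C$.

## 5. Parallel-scaling analysis

We return to (1.2) and discretize it with the $\vartheta$-method, $\frac12\le\vartheta\le1$:

$$
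y_l-y_{l-1}=\tau(Bu_l-K\bar y_l),\qquad \bar y_l=\vartheta y_l+(1-\vartheta)y_{l-1}.\tag{5.1}
$$

This is of the form (1.1), with $x_l=(y_l,\bar y_l,u_l)$ and $Cx_l=\sqrt\tau\,(H\bar y_l,\sqrt\gamma\,u_l)$. It includes implicit Euler and the implicit midpoint rule.

Assume that $(-K,B)$ is stabilizable and $(H,-K)$ is detectable. Let $X_{\rm c}$ and $Y_{\rm c}$ be the positive semidefinite solutions of

$$
\begin{aligned}
K^*X_{\rm c}+X_{\rm c}K+\gamma^{-1}X_{\rm c}BB^*X_{\rm c}&=H^*H,\\
KY_{\rm c}+Y_{\rm c}K^*+Y_{\rm c}H^*HY_{\rm c}&=\gamma^{-1}BB^*,
\end{aligned}\tag{5.2}
$$

and put $\mu_{\rm c}^2=\lambda_{\max}(X_{\rm c}Y_{\rm c})$.

**Theorem 5.1.** *Under these assumptions, (5.1) satisfies (A) and has margin $b\ge(1+\mu_{\rm c}^2)^{-1/2}$ for every $\tau>0$. Moreover:*

*(a) If $H=B^*$ and $K+K^*\succeq-2\sigma BB^*$ with $\sigma\ge0$, then*

$$\mu_{\rm c}\le\sigma\sqrt\gamma+\sqrt{1+\sigma^2\gamma}.$$

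*(b) If $B=I$ or $H=I$, and the numerical range of $K$ lies in the closed sector $|\arg z|\le\omega<\pi/2$, then*

$$\mu_{\rm c}^2\le\frac{1+\sin\omega}{1-\sin\omega}.$$

The proof is in Appendix D.

**Increasing the horizon or decreasing the time step.** The number $\mu_{\rm c}$ depends on neither $T$ nor $\tau$. In terms of rounds, Algorithm 1 is therefore weakly scalable in both regimes considered in [3], for every stabilizable and detectable problem (1.2).

**Refining the mesh or decreasing the regularization.** Part (a) with $\sigma=0$ gives $b\ge1/\sqrt2$ whenever $K+K^*\succeq0$ and $H=B^*$. This includes pure advection and vanishing diffusion with distributed control and observation. For an unstable equation with $B=H=I$, it gives $O((1+\sigma\sqrt\gamma)\log(1/\varepsilon))$ rounds.

Part (b) gives $b^2\ge(1-\sin\omega)/2$. It covers arbitrary partial observation with distributed control, as well as subdomain or boundary control with distributed observation. If $\omega$ is uniform in the mesh, the number of rounds is bounded independently of the mesh, $\tau$, $T$ and $\gamma$.

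## 6. Conclusions

For stabilizable and detectable time-invariant tracking problems, the stability margin determines the worst-case number of rounds of linear-span methods. The same margin explains the half-disk of [3] and prescribes the size of $\alpha$. The optimal order $\beta^{-1}\log(1/\varepsilon)$ is attained with one stationary solve per time step and round.

These results are theoretical, and the practical choice of $\alpha$ and $k$ remains to be tested. Inexact stationary solves, terminal-cost objectives and time-varying dynamics lie outside the analysis. We also do not know whether the lower bound keeps its order when a solve may couple a bounded number of time levels.

## Appendix A. Proof of Theorem 2.2

We have $P(0)-P(\alpha)=UV$, where

$$
V(x,\lambda)=(\bar\alpha F^*\lambda_1,\ \alpha Fx_L),\qquad U(g,f)=(e_L\otimes g,\ e_1\otimes f).
$$

The non-unit eigenvalues of $P(\alpha)^{-1}P(0)$ are therefore $1/(1-s)$, where $s$ runs over the non-zero eigenvalues of $S_L=VP(0)^{-1}U$. This matrix has order $n+n'$.

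Take the half-line solution $(x,\lambda)$ from (E.1) and restrict it to $1\le l\le L$. The matrix $P(0)$ maps this restriction to $U(F^*\lambda_{L+1},f)$. Square summability gives $x_L\to0$ and $\lambda_{L+1}\to0$, and $P(0)^{-1}$ is bounded uniformly in $L$ by Lemma E.1. Since $\lambda_1=-Xf$, it follows that

$$S_L(0,f)\to(-\bar\alpha F^*Xf,\,0).$$

The same argument applies to (E.2), shifted so that it ends at time $L$. It gives $S_L(g,0)\to(0,\alpha FYg)$. Hence

$$
S_L\to\begin{bmatrix}0&-\bar\alpha F^*X\\ \alpha FY&0\end{bmatrix}.
$$

The non-zero eigenvalues of the limit are the pairs of square roots of the non-zero eigenvalues of $-|\alpha|^2F^*XFY$. These are $\pm\mathrm i|\alpha|\mu_j$. Continuity of eigenvalues completes the proof. ∎

## Appendix B. Proof of Theorem 3.3

A sweep takes $2(k+1)\le10/\alpha+4\le104/\beta$ rounds.

**Residuals.** Let $\lambda$ and $v$ be the sums of all corrections $\Delta\lambda$ and $\Delta v$ computed so far. The CG iterates are exactly feasible, so induction gives

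$$
r=d-\mathcal Cx-v,\qquad e_1\otimes f=e_1\otimes f_0-\mathcal E_0x,\qquad e_L\otimes g=\mathcal C^*v-\mathcal E_0^*\lambda.\tag{B.1}
$$

In particular, $x$ satisfies the recursion, and $f=f_0-Ex_1$.

**Geometry of the subproblems.** Let $Q$ be the orthogonal projector onto $\mathcal V=\mathcal C\ker\mathcal E_\alpha$, and let $Q^\perp=I-Q$. Note that

$$\mathcal V^\perp=\{v:\mathcal C^*v\in\operatorname{range}\mathcal E_\alpha^*\}.$$

The feasible values of $\mathcal C\Delta x$ in (3.1) therefore form an affine space $w_f+\mathcal V$ with $w_f\in\mathcal V^\perp$. Likewise, the feasible values of $\Delta v$ in (3.2) form $v_g+\mathcal V^\perp$ with $v_g\in\mathcal V$. The vectors $w_f$ and $v_g$ are the shortest elements of these spaces. With $c=(1-\alpha^2)^{-1/2}$, Lemma 3.2(a) gives

$$
\|w_f\|\le c|f|_+,\qquad\|v_g\|\le c|g|_-.\tag{B.2}
$$

Our parameters satisfy

$$1\le c\le1.006,\qquad \frac{c\alpha}{b-\alpha}\le0.112,\qquad \frac1{(2k+1)\alpha}\le0.1.$$

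At the start of a sweep, put

$$
s=\|r\|+c|f|_+,\qquad t=c|g|_-.
$$

**Step 2.** The exact minimizer has output $w_f+Qr$. Its residual $Q^\perp r-w_f$ has norm at most $s$. By Lemma 3.1,

$$\mathcal C\Delta x=w_f+Qr+\zeta,\qquad \zeta\in\mathcal V,\quad \|\zeta\|\le0.1s.$$

Hence $\|\mathcal C\Delta x\|\le1.1s$, and the updated residual $r'$ satisfies

$$
\|Qr'\|\le0.1s,\qquad\|Q^\perp r'\|\le s.
$$

By Lemma 3.2(b), the updated $f'$ satisfies

$$c|f'|_+\le0.112\,(s+1.1s)\le0.236s.$$

**Step 3.** The exact minimizer is $v_g+Q^\perp r'$. Its residual $Qr'-v_g$ lies in $\mathcal V$ and has norm $\delta\le0.1s+t$. The CG error lies in $\mathcal V^\perp$ and has norm at most $0.1\delta$. The updated residual $r''$ and the correction therefore satisfy

$$
\|r''\|\le\sqrt{1.01}\,\delta,\qquad\|\Delta v\|\le t+s+0.1\delta\le1.01s+1.1t.
$$

Lemma 3.2(b) for the adjoint triple gives $c|g'|_-\le0.112\,(1.01s+2.1t)$.

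**Contraction.** At the end of the sweep,

$$
s'\le0.34s+1.01t,\qquad t'\le0.12s+0.24t.
$$

Consequently $s'+3t'\le0.7(s+3t)$. Initially, $s+3t\le1.01(\|d\|+|f_0|_+)$. Since $|f|_+\le s$, this proves the bound on the initial condition in (3.4).

**From residuals to the error.** Let $\bar x=x^\star-x$, $\bar\lambda=\lambda^\star-\lambda$ and $\bar v=d-\mathcal Cx^\star-v$. By (2.1) and (B.1),

$$
\mathcal C\bar x+\bar v=r,\qquad\mathcal E_0\bar x=e_1\otimes f,\qquad\mathcal E_0^*\bar\lambda-\mathcal C^*\bar v=e_L\otimes g.
$$

Now form $Q$, $w_f$ and $v_g$ with $\alpha=0$. Then $Q^\perp\mathcal C\bar x=w_f$ and $Q\bar v=v_g$, so

$$\mathcal C\bar x=w_f+Qr-v_g.$$

By (B.2) with $\alpha=0$, we get $\|\mathcal C\bar x\|\le|f|_++\|r\|+|g|_-\le s+t$. This proves (3.4). ∎

## Appendix C. Proof of Theorem 4.2

Let $m=\lfloor\beta^{-2}\rfloor-3\ge1$ and $N=m+1$.

**A family of systems.** Fix $\phi\in\mathbb R$. At each time level, the scalar controls are $a_0,\dots,a_{m-1},c_1,\nu$. The scalar states are $a_m,o,p_0,\dots,p_m,c_2,\dots,c_m,h$. With primes denoting the previous time level, the equations are

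$$
\begin{gathered}
a_m=\nu\cos\phi,\qquad o=\nu\sin\phi,\qquad p_0=a_0,\qquad p_j=a_j-a_{j-1}'\quad(1\le j\le m),\\
c_j=c_{j-1}'\quad(2\le j\le m),\qquad h=a_m'-c_m'.
\end{gathered}
$$

The output is $Cx=(p_0,\dots,p_m,c_1,\dots,c_m,h,o)$.

The angle enters only through the $\nu$-column of $E$. The state block of $E-zF$ is unit lower triangular and independent of $\phi$, so $E-zF$ has full row rank. If $(E-zF)x=0$ and $Cx=0$, then all $a_j$ vanish. Together with $o=0$, this gives $\nu=0$ and hence $x=0$. Thus (A) holds.

For each $l$, collect the variables $a_j,p_j,c_j$ at time $l+j$, the variables $\nu,o$ at time $l+m$, and $h$ at time $l+m+1$. Call this collection *strand* $l$. Both the equations and the cost decouple over strands. Within a strand,

$$
a_j=p_0+\dots+p_j,\qquad c_1=\dots=c_m=:c,\qquad h=a_m-c.
$$

**The margin.** Given a past, we continue each strand separately. Strands that have not started are continued by zero. Suppose that the past contains the first $i+1$ time levels of a strand, where $0\le i\le m$. The cost of these levels is at least

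$$\sum_{j\le i}|p_j|^2+i|c|^2.$$

If $i<m$, set all remaining controls to zero, which includes $c$ when $i=0$. The remaining cost is $|a_i|^2+(m-i+1)|c|^2$. This is at most $m$ times the past cost.

If $i=m$, the Cauchy–Schwarz inequality bounds the remaining cost by

$$
|a_m-c|^2\le\Bigl(m+1+\frac1m\Bigr)\Bigl(\sum_{j=0}^m|p_j|^2+m|c|^2\Bigr).
$$

Hence $\mu^2\le m+2$ and $b\ge(m+3)^{-1/2}\ge\beta$. The same bound holds for direct sums of such systems.

**The stationary solves.** Let $z\neq0$. Let $G$ map the controls to the output $Cx$ of the corresponding $x\in\ker(E-zF)$. The state block has determinant one, so eliminating states and multipliers gives

$$\det M(z,\bar z)=(-1)^{n'}\det(G^*G).$$

Only the $\nu$-column of $G$ depends on $\phi$. The determinant $\det(G^*G)$ is the Gram determinant of the other columns, multiplied by

$$
D=\min\{\|Cx\|^2:(E-zF)x=0,\ \nu=1\}.
$$

Put $\varrho=|z|^2$ and $\Sigma=1+\varrho+\dots+\varrho^m$. The constraints read

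$$
\sum_{j=0}^mz^{m-j}p_j=\cos\phi,\qquad c_j=z^{j-m}c_m,\qquad h=z(\cos\phi-c_m),\qquad o=\sin\phi.
$$

The least value of $\sum_j|p_j|^2$ is $\cos^2\phi/\Sigma$. The variables $c_j$ and $h$ contribute

$$
\min_{c_m}\bigl\{\varrho^{-m}(\Sigma-1)|c_m|^2+\varrho|\cos\phi-c_m|^2\bigr\}=\frac{\varrho(\Sigma-1)}{\Sigma-1+\varrho^{m+1}}\cos^2\phi=\frac{\Sigma-1}{\Sigma}\cos^2\phi,
$$

where we used $\Sigma-1+\varrho^{m+1}=\varrho\Sigma$. Therefore

$$D=\cos^2\phi+\sin^2\phi=1.$$

A polynomial in $(z,z')$ is determined by its values at $z'=\bar z\ne0$. So $\det M(z,z')$ is independent of $\phi$ for all $z$ and $z'$. The angle occurs in only one row and one column of $M(z,z')$. By Cramer's rule, whenever $M(z,z')$ is invertible, the entries of its inverse are trigonometric polynomials in $\phi$ of degree at most two.

**The finite-horizon solution.** Since $L\ge m+1$, strand $L-m$ lies inside the horizon, apart from its variable $h$. Let $d^0$ assign the target $N^{-1/2}$ to each of $p_0,\dots,p_m$ in this strand, and zero to all other outputs. Then $\|d^0\|=1$.

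On this strand, the optimum has $c=0$ and $p_j=\nu\cos\phi/N$, where $\nu$ minimizes

$$|\nu N^{-1/2}\cos\phi-1|^2+|\nu\sin\phi|^2.$$

The component of the optimal output along $d^0$ is thus

$$
\psi(\phi)=\frac{\cos^2\phi}{\cos^2\phi+N\sin^2\phi}=\frac1{N-1}\Bigl(\frac{a+1}{a-\cos2\phi}-1\Bigr),\qquad a=\frac{N+1}{N-1}.
$$

A classical formula of Chebyshev [1] states that, for $a>1$, the best uniform approximation of $1/(a-\xi)$ on $[-1,1]$ by polynomials of degree at most $R$ has error

$$\frac{(a-\sqrt{a^2-1})^R}{a^2-1}.$$

Let $\mathcal P$ be the space of trigonometric polynomials of degree at most $2R$. Given an approximation to $\psi$ from $\mathcal P$, take its real part and average over $\phi\mapsto-\phi$ and $\phi\mapsto\phi+\pi$. This does not increase the uniform error, and it yields a polynomial of degree at most $R$ in $\cos2\phi$. The uniform distance from $\psi$ to $\mathcal P$ is therefore

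$$
\frac12\kappa^R,\qquad\kappa=\frac{\sqrt N-1}{\sqrt N+1}.
$$

**The hard instance.** As in lower bounds for Krylov methods [19], we place the data on an extremal set. By the Hahn–Banach and Carathéodory theorems, there are finitely many angles $\phi_i$ and real weights $\pi_i$ with

$$
\sum_i|\pi_i|=1,\qquad \sum_i\pi_i\psi(\phi_i)=\tfrac12\kappa^R,\qquad \sum_i\pi_iq(\phi_i)=0\quad\text{for all }q\in\mathcal P.
$$

Take the direct sum of the systems with angles $\phi_i$. Let $f_0=0$, and give the $i$th summand the target $|\pi_i|^{1/2}d^0$. Then $\|d\|=1$.

After $j$ rounds, every available vector has $i$th component $|\pi_i|^{1/2}w(\phi_i)$, for some vector-valued trigonometric polynomial $w$ of degree at most $2j$. Indeed, this holds initially, the free operations preserve the degree, and a round raises it by at most two.

Now take the component along $d^0$ in each summand. After $R$ rounds, there is a $q\in\mathcal P$ with

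$$
\|\mathcal C(x-x^\star)\|^2\ge\sum_i|\pi_i|\,|\psi(\phi_i)-q(\phi_i)|^2\ge\Bigl|\sum_i\pi_i\bigl(\psi(\phi_i)-q(\phi_i)\bigr)\Bigr|^2=\tfrac14\kappa^{2R}.
$$

Finally, $N\ge2$ and $\beta^{-2}<N+3\le\frac52N$. Hence

$$
-\log\kappa=2\operatorname{artanh}(N^{-1/2})\le\tfrac52N^{-1/2}\le4\beta.\qquad∎
$$

## Appendix D. Proof of Theorem 5.1

We use the following standard facts, valid under stabilizability and detectability [14].

- Each equation in (5.2) has a unique positive semidefinite solution, which depends continuously on the data.
- The matrices $K+\gamma^{-1}BB^*X_{\rm c}$ and $K+Y_{\rm c}H^*H$ have their spectra in the open right half-plane.
- The number $y_0^*X_{\rm c}y_0$ is the least value of $\int_0^\infty(\|Hy\|^2+\gamma\|u\|^2)\,dt$ over trajectories starting at $y_0$.

If the right-hand side of the second equation is positive definite, then $Y_{\rm c}$ has no null vector and is positive definite. Replacing $(K,B,H)$ by $(K^*,H^*,B^*)$ exchanges $X_{\rm c}$ and $\gamma Y_{\rm c}$ and preserves $\mu_{\rm c}$. We refer to this as duality.

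**Assumption (A).** Let $|z|\le1$ and $\chi=\vartheta+(1-\vartheta)z$. If $\chi\ne0$, eliminating $y=\bar y/\chi$ reduces $E-zF$ to $\tau[sI+K,\,-B]$, with $s=(1-z)/(\tau\chi)$. Here $\operatorname{Re}s\ge0$, so (A) follows from the Hautus tests.

If $\chi=0$, then $\vartheta=\frac12$ and $z=-1$. The state block is then invertible, and $Cx=0$ forces $u=0$. So (A) holds in this case too.

**The margin.** For any $W\succeq0$, the scheme (5.1) satisfies

$$
y_l^*Wy_l-y_{l-1}^*Wy_{l-1}\le2\tau\operatorname{Re}\,\bar y_l^*W(Bu_l-K\bar y_l).\tag{D.1}
$$

The difference between the two sides is $(2\vartheta-1)\|W^{1/2}(y_l-y_{l-1})\|^2$.

Let $x$ be a past. Continue it with $u_l=-\gamma^{-1}B^*X_{\rm c}\bar y_l$. By A-stability, the continuation is well defined and decays geometrically. For $W=X_{\rm c}$, the right-hand side of (D.1) equals $-\|Cx_l\|^2$. Summing over $l\ge1$ gives

$$|Fx_0|_+^2\le y_0^*X_{\rm c}y_0.$$

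Next, add $\epsilon I$ to the right-hand side of the second equation in (5.2), and call the solution $Y_\epsilon$. The matrix $W=Y_\epsilon^{-1}$ satisfies $WK+K^*W+H^*H\succeq\gamma^{-1}WBB^*W$. Hence

$$
2\operatorname{Re}\,y^*W(Bu-Ky)\le\|Hy\|^2+\gamma\|u\|^2-\gamma\|u-\gamma^{-1}B^*Wy\|^2.\tag{D.2}
$$

Summing (D.1) over $l\le0$ gives $y_0^*Y_\epsilon^{-1}y_0\le\|\mathcal Cx\|^2$. Thus $\mu^2\le\lambda_{\max}(X_{\rm c}Y_\epsilon)$. Letting $\epsilon\to0$ yields $\mu\le\mu_{\rm c}$.

**Part (a).** The argument uses passivity; compare [20]. Let $\rho=\sigma\sqrt\gamma+\sqrt{1+\sigma^2\gamma}$, so that $2\sigma\sqrt\gamma=\rho-1/\rho$. The feedback $u=-\rho\gamma^{-1/2}B^*y$ gives

$$
\frac{d}{dt}\|y\|^2\le-\frac{\rho+1/\rho}{\sqrt\gamma}\|B^*y\|^2=-\frac{\|Hy\|^2+\gamma\|u\|^2}{\rho\sqrt\gamma}.
$$

Integration yields $X_{\rm c}\preceq\rho\sqrt\gamma\,I$. By duality, $\gamma Y_{\rm c}\preceq\rho\sqrt\gamma\,I$. Hence $\mu_{\rm c}\le\rho$.

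**Part (b).** By duality, assume $B=I$. By continuity, after replacing $K$ with $K+\epsilon I$, assume also that $K+K^*\succ0$. Put $W=Y_{\rm c}^{-1}$, for which (D.2) is an equality. The matrix

$$\gamma^{-1}W-K=Y_{\rm c}(K+Y_{\rm c}H^*H)^*Y_{\rm c}^{-1}$$

has its spectrum in the open right half-plane. The trajectory with $u=\gamma^{-1}Wy$ and $y(0)=y_0$ therefore decays as $t\to-\infty$. By (D.2), its cost on $(-\infty,0)$ is $y_0^*Wy_0$.

Let $\kappa=(1+\sin\omega)/(1-\sin\omega)$. For real $\xi$ and any vector $w$,

$$
\|(K\pm\mathrm i\xi I)w\|^2=\|Kw\|^2+\xi^2\|w\|^2\pm2\xi\operatorname{Im}(w^*Kw).
$$

The last term has modulus at most $\sin\omega\,(\|Kw\|^2+\xi^2\|w\|^2)$. It follows that

$$\|(K-\mathrm i\xi I)w\|^2\le\kappa\|(K+\mathrm i\xi I)w\|^2.$$

Extend $y$ to $t>0$ by $\mathrm e^{-tK}y_0$. Then $y\in H^1(\mathbb R)$, and Plancherel's theorem gives

$$
\int_{-\infty}^0\|Ky-y'\|^2dt\le\kappa\int_{\mathbb R}\|Ky+y'\|^2dt=\kappa\int_{-\infty}^0\|u\|^2dt.
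$$

The reflection $t\mapsto y(-t)$, $t\ge0$, is a trajectory from $y_0$ with control $(Ky-y')(-t)$. Its cost is at most $\kappa\,y_0^*Wy_0$. Hence $X_{\rm c}\preceq\kappa Y_{\rm c}^{-1}$, which means $\mu_{\rm c}^2\le\kappa$. ∎

## Appendix E. Proofs of auxiliary lemmas

**Lemma E.1** (Uniform invertibility). *Assume (A). Let $Z$ be an operator of norm at most one on a finite or infinite sequence space $\ell^2$, and let $\mathcal E=I\otimes E-Z\otimes F$. Then $\mathcal E$ is onto, $\mathcal C$ is bounded below on $\ker\mathcal E$, and*

$$
\begin{bmatrix}\mathcal C^*\mathcal C&\mathcal E^*\\ \mathcal E&0\end{bmatrix}
$$

*has an inverse that is bounded independently of $Z$.*

*Proof.* By (A) and the Smith normal form, $E-zF$ has a rational right inverse without poles in the closed unit disk. Likewise, the stacked matrix in (A) has such a left inverse. Their Taylor coefficients are absolutely summable. Substituting $Z$ for $z$ gives a right inverse of $\mathcal E$ and a left inverse of $x\mapsto(\mathcal Ex,\mathcal Cx)$, both bounded independently of $Z$. This proves the first two claims.

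For a right-hand side $(g,f)$, first solve $\mathcal Ex=f$. Since $\mathcal C^*\mathcal C$ is coercive on $\ker\mathcal E$, a unique correction in that kernel makes $g-\mathcal C^*\mathcal Cx$ orthogonal to it. This vector then equals $\mathcal E^*\lambda$ for a unique $\lambda$. Each step is bounded independently of $Z$. ∎

**Proof of Lemma 2.1.** Let $\mathcal E_+$ and $\mathcal E_-$ be the operators of Lemma E.1 for the shift on $l\ge1$ and on $l\le0$, respectively.

(a) The system

$$
\mathcal C^*\mathcal Cx+\mathcal E_+^*\lambda=0,\qquad\mathcal E_+x=e_1\otimes f\tag{E.1}
$$

has a unique solution, and its $x$ is the optimal future from $f$. The map $f\mapsto\lambda_1$ is a diagonal block of a self-adjoint operator. We can thus write $\lambda_1=-Xf$ with $X$ Hermitian. Testing the first equation with $x$ gives $\|\mathcal Cx\|^2=f^*Xf$. The matrix $Y$ is obtained in the same way from the adjoint triple.

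(b) By definition, $|g|_-$ is the least norm of a sequence $v$ for which $\mathcal C^*v+e_0\otimes g$ lies in the range of $\mathcal E_-^*$. This range is $(\ker\mathcal E_-)^\perp$, and $\ker\mathcal E_-$ is the space of pasts. So $v$ is admissible exactly when $v^*\mathcal Cx=-g^*x_0$ for all pasts $x$. The Riesz representation theorem gives

$$
|g|_-=\sup\{|g^*x_0|:x\text{ a past},\ \|\mathcal Cx\|\le1\}.
$$

Consequently, with $x$ ranging over pasts with $\|\mathcal Cx\|\le1$,

$$
\mu=\sup_x\sup_{\|w\|=1}|w^*X^{1/2}Fx_0|=\sup_{\|w\|=1}|F^*X^{1/2}w|_-=\|X^{1/2}FY^{1/2}\|.
$$

For use in Appendix A, consider also the system

$$
\mathcal C^*\mathcal Cx+\mathcal E_-^*\lambda=e_0\otimes g,\qquad\mathcal E_-x=0.\tag{E.2}
$$

Here $v=-\mathcal Cx$ is admissible and lies in $\mathcal C\ker\mathcal E_-$, so it has least norm. Testing with $x$ gives $g^*x_0=\|\mathcal Cx\|^2=g^*Yg$. The map $g\mapsto x_0$ is Hermitian, and therefore $x_0=Yg$.

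(c) Let $\tilde X$ and $\tilde Y$ be the matrices from (a) for the adjoint triple, so $\tilde X=Y$. For the adjoint of the adjoint triple, the futures from $(f,0)$ are the sequences $(x_l,-Cx_l)$, where $x$ is a future from $f$. The leading block of $\tilde Y$ is therefore $X$, and $\tilde F\tilde Y\tilde F^*=F^*XF$. Applying (b) to the adjoint triple gives

$$\tilde\mu^2=\|Y^{1/2}F^*XFY^{1/2}\|=\mu^2.\qquad∎$$

**Proof of Lemma 3.1.** All search directions lie in $\ker\mathcal E_\alpha$, so the iterates are feasible. Since $\mathcal C$ is injective on this kernel, we may work with the outputs $w^i$ of the iterates and with $w^\star=\mathcal C\Delta x^\star$.

Equip $\mathcal V=\mathcal C\ker\mathcal E_\alpha$ with the inner product $\langle\Gamma\cdot,\Gamma\cdot\rangle$. Define $\mathcal T$ on $\mathcal V$ by

$$\langle\Gamma\mathcal Tw,\Gamma w'\rangle=\langle w,w'\rangle\quad\text{for all }w'\in\mathcal V.$$

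As $\alpha I\preceq\Gamma\preceq I$, this operator is self-adjoint with spectrum in $[1,\alpha^{-2}]$. Because $r-w^\star\perp\mathcal V$, the preconditioned residual of Section 3.1 has output $\mathcal T(w^\star-w^i)$. The iteration is thus CG for $\mathcal T$, and its energy norm is the Euclidean norm.

For every polynomial $q$ of degree at most $k$ with $q(0)=1$, the optimality of CG gives

$$
\|w^k-w^\star\|\le\max_{0\le s\le\alpha^{-2}}\sqrt s\,|q(s)|\cdot\|\Gamma(w^0-w^\star)\|.
$$

The starting point solves (3.3), so $\Gamma(w^0-r)\perp\Gamma\mathcal V$. Hence

$$\|\Gamma(w^0-w^\star)\|\le\|\Gamma(w^\star-r)\|\le\|w^\star-r\|.$$

Finally, take

$$
q(s)=\frac{\sin\bigl((2k+1)\arcsin(\alpha\sqrt s)\bigr)}{(2k+1)\alpha\sqrt s}.
$$

This is a polynomial of degree $k$ with $q(0)=1$, and $\sqrt s\,|q(s)|\le1/((2k+1)\alpha)$ on the interval. ∎

**Proof of Lemma 3.2.** (a) Let $x^\circ$ be the optimal future from $f$, and set

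$$x_l=\sum_{j\ge0}\alpha^jx^\circ_{l+jL},\qquad 1\le l\le L.$$

This sequence satisfies the recursion, and $Ex_1=f+\alpha Fx_L$. The Cauchy–Schwarz inequality gives $\|\mathcal Cx\|^2\le(1-\alpha^2)^{-1}|f|_+^2$.

(b) Let $x^\circ$ now be the optimal future from $f'=Ex_1=f+\alpha Fx_L$. Let $n_1$ and $n_2$ be the norms of its output on $l\le L$ and on $l>L$. Then

$$n_1^2+n_2^2=|f'|_+^2,\qquad |Fx^\circ_L|_+\le n_2.$$

The sequence $(x_l-x_l^\circ)_{1\le l\le L}$, preceded by zeros and shifted in time, is a past. By (2.2),

$$
|Fx_L|_+\le n_2+\mu\bigl(n_1+\|\mathcal Cx\|\bigr)\le\sqrt{1+\mu^2}\,\bigl(|f'|_++\|\mathcal Cx\|\bigr).
$$

Multiply by $b$ and insert $|f'|_+\le|f|_++\alpha|Fx_L|_+$. This gives

$$(b-\alpha)|Fx_L|_+\le|f|_++\|\mathcal Cx\|.\qquad∎$$

## References

[1] N. I. Achieser, *Theory of Approximation*, Ungar, 1956.

[2] B. D. O. Anderson and J. B. Moore, Linear system optimisation with prescribed degree of stability, *Proc. IEE* 116 (1969).

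[3] A. Bouillon, G. Samaey and K. Meerbergen, On generalized preconditioners for time-parallel parabolic optimal control, *SIAM J. Sci. Comput.* 46 (2024), A2298–A2323.

[4] P. Y. Fung and S. Y. Hon, Block ω-circulant preconditioners for parabolic optimal control problems, *SIAM J. Matrix Anal. Appl.* 45 (2024), 2263–2286.

[5] P. Y. Fung and S. Y. Hon, A diagonalization-based preconditioner for Crank–Nicolson discretized parabolic optimal control problems, arXiv:2612.23987.

[6] M. J. Gander and S.-L. Wu, Convergence analysis of a periodic-like waveform relaxation method for initial-value problems via the diagonalization technique, *Numer. Math.* 143 (2019), 489–527.

[7] G. Garai, Continuous two-sided ParaDiag convergence for parabolic optimal control, arXiv:2612.17431.

[8] K. Glover and D. McFarlane, Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty, *IEEE Trans. Automat. Control* 34 (1989), 821–830.

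[9] N. I. M. Gould, M. E. Hribar and J. Nocedal, On the solution of equality constrained quadratic programming problems arising in optimization, *SIAM J. Sci. Comput.* 23 (2001), 1376–1395.

[10] B. Heinzelreiter and J. W. Pearson, Diagonalization-based parallel-in-time preconditioners for instationary fluid flow control problems, arXiv:2405.18964.

[11] S. Y. Hon, P. Y. Fung and X.-L. Lin, An optimal diagonalization-based preconditioner for parabolic optimal control problems, *SIAM J. Matrix Anal. Appl.* 47 (2026), 214–243.

[12] E. A. Jonckheere and L. M. Silverman, A new set of invariants for linear systems: application to reduced order compensator design, *IEEE Trans. Automat. Control* 28 (1983), 953–964.

[13] D. Kressner, S. Massei and J. Zhu, Improved ParaDiag via low-rank updates and interpolation, *Numer. Math.* 155 (2023).

[14] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*, Oxford University Press, 1995.

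[15] X.-L. Lin and S.-L. Wu, A parallel-in-time preconditioner for Crank–Nicolson discretization of a parabolic optimal control problem, *J. Comput. Appl. Math.* 451 (2024), 116106.

[16] L.-D. Lu and T. Vanzan, Weak scalability of time parallel Schwarz methods for parabolic optimal control problems, arXiv:2603.07768.

[17] K.-A. Mardal, J. Sogn and S. Takacs, A robust and time-parallel preconditioner for parabolic reconstruction problems using isogeometric analysis, arXiv:2407.17964.

[18] I. McInerney, E. C. Kerrigan and G. A. Constantinides, Horizon-independent preconditioner design for linear predictive control, arXiv:2010.08572.

[19] A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992), 153–175.

[20] P. Opdenacker and E. A. Jonckheere, LQG balancing and reduced LQG compensation of symmetric passive systems, *Internat. J. Control* 41 (1985).

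[21] P. Pas and P. Patrinos, Cyqlone: a parallel, high-performance linear solver for optimal control, arXiv:2512.09058.

[22] J. W. Pearson, M. Stoll and A. J. Wathen, Regularization-robust preconditioners for time-dependent PDE-constrained optimization problems, *SIAM J. Matrix Anal. Appl.* 33 (2012), 1126–1152.

[23] S.-L. Wu and J. Liu, A parallel-in-time block-circulant preconditioner for optimal control of wave equations, *SIAM J. Sci. Comput.* 42 (2020).

[24] S.-L. Wu and T. Zhou, Diagonalization-based parallel-in-time algorithms for parabolic PDE-constrained optimization problems, *ESAIM Control Optim. Calc. Var.* 26 (2020), 88.
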